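# Spectral Learning Predicts Hidden Markov Models from One Trajectory: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning predicts the output of a hidden Markov model (HMM) from counts of symbols, pairs and triples. Dai, Gao, Sattar, Dean and Sun state a Hellinger guarantee for this algorithm when one trajectory serves as both training data and context. We give a short, self-contained proof of their theorem. One martingale bound and one matrix identity show that, after a change of basis, the learned operators are positive and entrywise close to the true ones. An averaging argument then controls the prediction on all long histories at once. The algorithm is unchanged, stationarity is not needed, and the dependence on the accuracy improves from $\epsilon^{-4}$ to $\epsilon^{-1}$. We also make explicit how the unspecified constant depends on the positivity assumption, and show that it cannot be universal.

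## 1 Introduction

A predictor that sees one long sequence must use it twice: to learn the dynamics, and to infer the current state. For HMMs, the spectral algorithm of Hsu, Kakade and Zhang [2] does both with linear algebra. Its analysis is harder than its description. The samples are dependent, the learned matrices have entries of both signs, and the prediction multiplies as many of these matrices as there are observations.

Dai et al. [1] use this algorithm as a point of comparison for in-context learning by language models. Their Theorem 1 bounds its error on a single trajectory. The proof splits the trajectory into subsequences, compares these with independent copies, computes variances, and applies a Bernstein inequality for mixing sequences [3]. It then refers to the proof of Theorem 7 in [2], which needs perturbation bounds for singular subspaces and pseudoinverses, and a nonlinear recursion for a Kullback–Leibler (KL) divergence.

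This paper replaces the whole argument, including the part taken from [2]. The contributions are as follows.

1. We give a **short and complete proof** of the theorem, using only elementary facts about martingales, singular values and weighted averages (Section 2 and Appendix A).
2. We obtain a **stronger conclusion**. The relative error is small simultaneously for all long histories, so reusing the training data as context needs no further argument (Section 2.3).
3. We account for the **unspecified constant**. No predictor admits a universal one. For the averaged error studied in [2], our method needs no larger a power of the positivity margin than theirs (Section 3).

## 2 Setting and Convergence of Spectral Prediction

We fix notation (Section 2.1), recall the algorithm (Section 2.2), and state the theorem (Section 2.3).

### 2.1 HMM Background

**Hidden Markov model:** The hidden states $X_k\in\{1,\dots,M\}$ form a Markov chain with initial law $\pi$ and row-stochastic transition matrix $A$. State $x$ emits the observation $o\in\mathcal O=\{1,\dots,L\}$ with probability $B_{xo}$. As in [1], we assume that $\pi>0$, that $L\ge M$, and that $A$ and $B$ have rank $M$.

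**Observation operators:** Let $A_o=A^\top\operatorname{diag}(B_{1o},\dots,B_{Mo})$. A word $w=w_1\cdots w_n$ has probability $\mathbb P(w)=\mathbf 1^\top A_{w_n}\cdots A_{w_1}\pi$. The law of the next observation is therefore

$$
p(o\mid w)\ \propto\ \mathbf 1^\top A_oA_{w_n}\cdots A_{w_1}\pi .
$$

Again as in [1], every $A_o$ is entrywise positive. Write

$$
\alpha=\min_{o,i,j}[A_o]_{ij},\qquad a=\min_{i,j}A_{ij}.
$$

Since $\sum_oA_o=A^\top$, we have $a\ge L\alpha$.

**Pair probabilities:** For a trajectory of length $t$, let $[\Sigma_2]_{ij}=\mathbb P(O_{t+1}=i,O_t=j)$, and let $\sigma=\sigma_M(\Sigma_2)$ be its $M$-th largest singular value. If $\pi_t$ is the law of $X_t$, then $\Sigma_2=B^\top A^\top\operatorname{diag}(\pi_t)B$. Hence $0<\sigma\le1$.

**Hellinger distance:** We use $H^2(p,q)=\frac12\sum_o\big(\sqrt{p(o)}-\sqrt{q(o)}\big)^2$.

### 2.2 The Spectral Algorithm

The algorithm is that of [1, Appendix F]. From $O_{1:t}$ it computes

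$$
[\hat P_1]_i=\frac1t\sum_{k=1}^t\mathbf 1_{\{O_k=i\}},\qquad
[\hat P_2]_{ij}=\frac1t\sum_{k=1}^{t-1}\mathbf 1_{\{O_{k+1}=i,\,O_k=j\}},
$$

$$
[\hat P_{3,o}]_{ij}=\frac1t\sum_{k=1}^{t-2}\mathbf 1_{\{O_{k+2}=i,\,O_{k+1}=o,\,O_k=j\}}.
$$

Let the columns of $U$ be the top $M$ left singular vectors of $\hat P_2$. The learned parameters are

$$
\hat b_1=U^\top\hat P_1,\qquad
\hat b_\infty=(\hat P_2^\top U)^\dagger\hat P_1,\qquad
\hat C_o=U^\top\hat P_{3,o}(U^\top\hat P_2)^\dagger .
$$

On a history $w$ of length $n$, the algorithm updates and predicts by

$$
\hat b_{k+1}=\frac{\hat C_{w_k}\hat b_k}{\hat b_\infty^\top\hat C_{w_k}\hat b_k},\qquad
\hat p(o\mid w)=\frac{\hat b_\infty^\top\hat C_o\hat b_{n+1}}{\sum_{o'}\hat b_\infty^\top\hat C_{o'}\hat b_{n+1}}. \tag{1}
$$

In [1], the history is the training trajectory, $w=O_{1:t}$.

### 2.3 Spectral Prediction Converges on Every Long History

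Theorem 1 of [1] asserts that $H^2\big(p(\cdot\mid O_{1:t}),\hat p(\cdot\mid O_{1:t})\big)\le\epsilon$ with probability at least $1-\delta$, provided that

$$
t\gtrsim\frac1{1-\lambda_2(A)}\left(\frac{M^2L}{\epsilon^4\sigma_M(B)^2\sigma^4}+\frac{ML}{\epsilon^2\sigma_M(B)^2\sigma^2}\right)\log\frac1\delta. \tag{2}
$$

Here $\lambda_2(A)$ is the second eigenvalue of $A$. As usual for bounds of this form, we take $0<\epsilon\le1$ and $0<\delta\le1/2$. Throughout, $C=2\cdot10^7$, a value we have not tried to optimize.

**Theorem 1.** *Under the assumptions of Section 2.1, suppose that*

$$
t\ \ge\ \frac{C}{a^2\alpha^2}\cdot\frac{M}{\epsilon\,\sigma^4}\,\log\frac1\delta. \tag{3}
$$

*Then, with probability at least $1-\delta$, the following holds for every word $w$ of length at least $t$, and in particular for $w=O_{1:t}$. All denominators in (1) are positive, $\hat p(\cdot\mid w)$ is a positive probability vector, and*

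$$
\max_o\left|\log\frac{\hat p(o\mid w)}{p(o\mid w)}\right|\le\sqrt\epsilon,
\qquad
H^2\big(p(\cdot\mid w),\hat p(\cdot\mid w)\big)\le\epsilon .
$$

The proof is in Appendix A. To recover the statement in [1], note that $1-\lambda_2(A)\le2$ and $\sigma_M(B)^2\le\|B\|_F^2/M\le1$. The right side of (2) is therefore at least $M\log(1/\delta)/(2\epsilon^4\sigma^4)$. So (2) implies (3) when its implicit constant is $2C/(a\alpha)^2$, which is at most $2C/\alpha^4$. When $\epsilon^3\le(a\alpha)^2$, the universal constant $2C$ suffices.

## 3 Impact of Positivity and Mixing on Convergence

### 3.1 The Constant Cannot Be Universal

Condition (2) does not display $\alpha$, although the result behind it, [2, Theorem 7], does. The symbol $\gtrsim$ has to be read as allowing such a dependence.

**Proposition 2.** *No predictor satisfies the guarantee stated with (2), for all HMMs of Section 2.1, with a universal implicit constant. This holds already for stationary models with $M=2$, $L=3$ and $\epsilon=10^{-3}$.*

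The obstruction is a rare, informative symbol that first appears at time $t$. The proof is in Appendix B.1.

### 3.2 Comparison to the Averaged Guarantee

Theorem 7 of [2] holds the learned parameters fixed and averages the KL error over an independent history. This is a weaker requirement than accuracy on every history. Its sample size is at least of order

$$
\frac{M^2}{\alpha^2\epsilon^2\sigma_M(B)^2\sigma^4}\log\frac1\delta,
$$

and [1] multiplies the sample size by $1/(1-\lambda_2(A))$ to pass to one trajectory. For this averaged error, our argument also needs only $\alpha^{-2}$.

**Proposition 3.** *Suppose in addition that $\pi$ is stationary, as in the proof in [1], and that*

$$
t\ge\frac{CM}{\alpha^2\epsilon^2\sigma^4}\log\frac1\delta .
$$

*With probability at least $1-\delta$, for every $n\ge t$,*

$$
\ell_n:=\sum_{w\in\mathcal O^n}\mathbb P(w)\,\mathrm{KL}\big(p(\cdot\mid w)\,\|\,\hat p(\cdot\mid w)\big)\le\epsilon .
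$$

The proof is in Appendix B.2. Since $H^2\le\mathrm{KL}$, the averaged reading of the theorem in [1] also follows, with no loss in any parameter. Neither proposition is used in the proof of Theorem 1.

**Mixing rate:** Our bounds have no separate factor $1/(1-\lambda_2(A))$. Mixing still matters, since $1-|\lambda_2(A)|\ge Ma$ and so a slowly mixing chain has small $a$ and $\alpha$. However, when estimating the operators we use mixing only to keep $\sigma_M(\hat P_2)$ away from zero. The factor $\alpha^{-2}$ already pays for that.

## 4 Related Works

**Spectral learning of HMMs.** The algorithm, the moment factorizations, the change of basis $U^\top B^\top$, and the use of $\alpha$ to keep beliefs positive all come from Hsu, Kakade and Zhang [2]. Their prediction analysis builds on the KL contraction of Even-Dar, Kakade and Mansour [4]. Foster, Rodu and Ungar [5] give an elementary analysis of a related estimator through entrywise relative errors. They assume independent triples and a known subspace, and their sample size grows with the length of the predicted sequence.

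**Learning from one trajectory.** Balle and Maillard [6] analyze spectral learning from dependent data using mixing. Wu and Noé [7] show that the learned operators remain consistent when the data are out of equilibrium. Our first step is a finite-sample form of that observation, applied to the realized frequencies of the hidden states. It is also related to the regression view of Hefny, Downey and Gordon [8], and to the martingale approach to system identification of Simchowitz et al. [9]. The concentration inequality we use is due to Pinelis [10].

**Filter stability.** The contraction of ratios by positive matrices goes back to Birkhoff [11]. It was applied to filtering by Atar and Zeitouni [12], and to perturbed filters by Le Gland and Oudjane [13]. Our last step is an elementary version of their argument. De Castro, Gassiat and Le Corff [14] combine filter stability, uniformly over histories, with a different spectral method that recovers the transition and emission laws. Here stability is applied directly to the learned operators, in a basis that the algorithm never computes.

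## 5 Discussion & Takeaways

**Why the proof is short:** Three choices remove most of the earlier work.

- Centering at the realized hidden-state frequencies turns the noise into a sum of three martingales. This removes the independent copies, the variance calculations and the mixing inequality.
- The empirical pseudoinverse is an exact right inverse of the matrix it was computed from. Using this identity removes the perturbation theory for subspaces and pseudoinverses.
- Ratios of coordinates ignore normalization. This replaces the KL analysis by a linear scalar recursion.

**Existing gaps:** We do not claim that the powers of $a$, $\alpha$ and $\sigma$ in (3) are optimal. Proposition 3 covers histories of length at least $t$, which is what [1] requires, while [2] also covers shorter ones. Our results concern the spectral algorithm only, and leave open the connection to language models conjectured in [1].

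# Appendices

- Appendix A: Analysis of Spectral Prediction
- Appendix B: Additional Results on the Constant

## A Analysis of Spectral Prediction

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Inequalities between vectors or matrices are entrywise. For positive vectors $x,y$, put

$$
\rho(x,y)=\frac{\max_i x_i/y_i}{\min_i x_i/y_i}.
$$

Rescaling $x$ or $y$ does not change $\rho$. Applying one positive matrix to both does not increase it, because the new ratios are weighted averages of the old ones. If $x$ and $y$ both sum to one, every ratio $x_i/y_i$ lies in $[1/\rho,\rho]$.

### A.1 Preliminaries

We use the standard inequalities $|\sigma_M(Y)-\sigma_M(Z)|\le\|Y-Z\|$ and $\sigma_M(YZ)\le\sigma_M(Y)\|Z\|$. We also use two classical lemmas [10, 11], whose proofs we include.

**Lemma 4.** *If $D_1,\dots,D_n$ are martingale differences in a Euclidean space and $\|D_k\|\le c$, then $\mathbb P\big(\|\sum_kD_k\|\ge r\big)\le2e^{-r^2/(2nc^2)}$ for all $r>0$.*

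*Proof.* Condition on the past, and let $x$ be the current sum and $D$ the next increment. Then $\|x+D\|^2\le\|x\|^2+c^2+2\langle x,D\rangle$. The right side lies between $(\|x\|-c)^2$ and $(\|x\|+c)^2$, and its mean is their midpoint. Since $s\mapsto\cosh(\lambda\sqrt s)$ is increasing and convex,

$$
\mathbb E\cosh(\lambda\|x+D\|)\le\cosh(\lambda\|x\|)\cosh(\lambda c)\le\cosh(\lambda\|x\|)\,e^{\lambda^2c^2/2}.
$$

Iterate, and apply Markov's inequality with $\lambda=r/(nc^2)$. ∎

**Lemma 5.** *Let $K$ be a positive matrix and $c>0$, with $K_{ij}\ge cK_{i'j}$ for all $i,i',j$. For positive vectors $x,y$,*

$$
\rho(Kx,Ky)\le c^{-2},\qquad \rho(Kx,Ky)-1\le(1-c)\big(\rho(x,y)-1\big).
$$

*Proof.* The coordinates of $Kx$ are within a factor $1/c$ of each other, and so are those of $Ky$. This gives the first bound.

For the second, let $d_j=\max_iK_{ij}$. The ratio $(Kx)_i/(Ky)_i$ is an average of the ratios $x_j/y_j$, with weights

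$$
\frac{K_{ij}y_j}{\sum_kK_{ik}y_k}\ \ge\ c\,\frac{d_jy_j}{\sum_kd_ky_k}.
$$

The lower bounds do not depend on $i$ and sum to $c$. So the gap between the largest and smallest ratio is multiplied by at most $1-c$, while the smallest ratio does not decrease. ∎

Since $[A_o]_{ij}=A_{ji}B_{jo}$, each $A_o$ satisfies Lemma 5 with $c=a$.

### A.2 Proof of Theorem 1

The first two steps hold for any $\eta\in(0,1/3]$ such that

$$
t\ge\frac{320^2M}{\alpha^2\eta^2\sigma^4}\log\frac1\delta,
\qquad\text{equivalently}\qquad
\xi:=40\sqrt{\frac{\log(1/\delta)}t}\le\frac{\alpha\eta\sigma^2}{8\sqrt M}. \tag{4}
$$

We choose $\eta$ in the last step. Since $\alpha\le a$, condition (4) implies $a^2t\ge8/\eta$.

**• Estimation of the moments:** Let $\nu$ be the empirical distribution of $X_1,\dots,X_t$, and put $J=A^\top\operatorname{diag}(\nu)B$. We compare the counts with the moments of the HMM started from $\nu$:

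$$
E_0=\nu-A^\top\nu,\quad
E_1=\hat P_1-B^\top\nu,\quad
E_2=\hat P_2-B^\top J,\quad
E_{3,o}=\hat P_{3,o}-B^\top A_oJ .
$$

We claim that, with probability at least $1-\delta$, all of these have norm at most $\xi$.

Let $Z_k$ be the concatenation of the one-hot encodings of

$$
X_{k+1},\qquad O_k,\qquad (O_{k+1},O_k),\qquad (O_{k+2},O_{k+1},O_k).
$$

Put $D_k=Z_k-\mathbb E[Z_k\mid X_k]$, so that $\|D_k\|\le4$. The four blocks of $\frac1t\sum_{k=1}^tD_k$ are $E_0$, $E_1$, $E_2$ and $(E_{3,o})_o$, each up to boundary terms of total norm at most $2/t$.

Let $\mathcal F_k$ be generated by $X_{1:k}$ and $O_{1:k-1}$. The Markov property gives $\mathbb E[D_k\mid\mathcal F_k]=0$, and $D_k$ is $\mathcal F_{k+3}$-measurable. Thus each residue class of $k$ modulo 3 gives a martingale difference sequence with at most $t$ terms. Apply Lemma 4 to the three classes. With probability at least $1-\delta$, every error has norm at most

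$$
12\sqrt{\frac{2\log(6/\delta)}t}+\frac2t\ \le\ \xi,
$$

where we used $\log(6/\delta)\le4\log(1/\delta)$. The rest of the proof is deterministic on this event.

**• Estimation of the operators:** Let $S=U^\top B^\top$. We first check that $U^\top\hat P_2$ and $S$ are well conditioned.

On vectors with sum zero, $A^\top$ acts as the nonnegative matrix $A^\top-a\mathbf 1\mathbf 1^\top$, so it contracts their $\ell_1$ norm by the factor $1-Ma$. The identity

$$
\nu-\pi_t=\sum_{k=0}^{t-2}(A^\top)^kE_0+(A^\top)^{t-1}(\nu-\pi)
$$

therefore gives

$$
\|\nu-\pi_t\|_1\le\frac{\sqrt M\,\xi}{Ma}+2(1-a)^{t-1}\le\frac\xi a+\frac2{at}\le\frac{2\xi}a .
$$

The matrices $B^\top J$ and $\Sigma_2$ are mixtures, with weights $\nu$ and $\pi_t$, of the same $M$ joint probability tables. Any such table has norm at most one. Hence $\|\hat P_2-\Sigma_2\|\le\xi+2\xi/a\le\sigma/8$.

By the choice of $U$, we have $\sigma_M(U^\top\hat P_2)=\sigma_M(\hat P_2)\ge7\sigma/8$. Moreover $SJ=U^\top\hat P_2-U^\top E_2$, and $\|J\|\le1$ because $J$ is also a joint probability table. It follows that

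$$
\sigma_M(S)\ge\sigma_M(SJ)\ge7\sigma/8-\xi\ge\sigma/2 .
$$

Now put $W=S^{-1}U^\top$ and $R=(U^\top\hat P_2)^\dagger S$. Then $\|W\|\le2/\sigma$. The columns of $S$ have norm at most one, so those of $R$ have norm at most $2/\sigma$. By construction, $WB^\top=I$ and $W\hat P_2R=I$. Substituting $\hat P_2=B^\top J+E_2$ gives the key identity

$$
JR=I-WE_2R .
$$

Using this and $\nu^\top B=\mathbf 1^\top J$, we write the learned parameters exactly in the basis $S$:

$$
\begin{aligned}
G_o&:=S^{-1}\hat C_oS=W\hat P_{3,o}R=A_o-A_oWE_2R+WE_{3,o}R,\\
g^\top&:=\hat b_\infty^\top S=\hat P_1^\top R=\mathbf 1^\top-\mathbf 1^\top WE_2R+E_1^\top R,\\
v_0&:=S^{-1}\hat b_1=W\hat P_1=A^\top\nu+E_0+WE_1 .
\end{aligned}
$$

The vector $\mathbf 1$ and the rows of $A_o$ have norm at most $\sqrt M$. So each of the six error terms has entries of absolute value at most $4\sqrt M\xi/\sigma^2\le\alpha\eta/2$. The leading terms $A_o$, $\mathbf 1^\top$ and $A^\top\nu$ have entries at least $\alpha$. Therefore

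$$
(1-\eta)A_o\le G_o\le(1+\eta)A_o,\qquad
(1-\eta)\mathbf 1\le g\le(1+\eta)\mathbf 1,\qquad
v_0>0. \tag{5}
$$

**• Finalizing the proof:** Take $\eta=a\sqrt\epsilon/13$, so that (3) implies (4). Let

$$
\kappa=\frac{1+\eta}{1-\eta}\le1+3\eta\le1+\frac a2 .
$$

For any word $w$ of length $n$, and for $k\le n$, define

$$
u_k=A_{w_k}\cdots A_{w_1}\pi,\qquad v_k=G_{w_k}\cdots G_{w_1}v_0,\qquad \rho_k=\rho(v_k,u_k).
$$

By (5), the vectors $v_k$ are positive. By induction, every denominator in (1) is positive and $\hat b_{k+1}$ is a positive multiple of $Sv_k$. Thus

$$
p(o\mid w)\propto\mathbf 1^\top A_ou_n,\qquad \hat p(o\mid w)\propto g^\top G_ov_n>0. \tag{6}
$$

Replacing one $A_o$ by $G_o$ multiplies $\rho$ by at most $\kappa$. Lemma 5 then gives $\rho_1\le2/a^2$ and

$$
\rho_{k+1}-1\le\kappa(1-a)(\rho_k-1)+(\kappa-1)\le(1-a/2)(\rho_k-1)+3\eta .
$$

For $n\ge t$, we have $(1-a/2)^{n-1}\le2e^{-at/2}\le4/(at)$. Since $a^2t\ge8/\eta$, the recursion yields

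$$
\rho_n-1\le\frac{6\eta}a+\frac8{a^3t}\le\frac{7\eta}a .
$$

By (5) and (6),

$$
\rho\big(\hat p(\cdot\mid w),p(\cdot\mid w)\big)\le\kappa^2\rho_n\le e^{13\eta/a}=e^{\sqrt\epsilon}.
$$

Both vectors sum to one, so $|\log(\hat p(o\mid w)/p(o\mid w))|\le\sqrt\epsilon$ for every $o$. Finally,

$$
H^2=\frac12\sum_op(o\mid w)\left(\sqrt{\frac{\hat p(o\mid w)}{p(o\mid w)}}-1\right)^2\le\frac12\big(e^{\sqrt\epsilon/2}-1\big)^2\le\epsilon. \qquad∎
$$

## B Additional Results on the Constant

### B.1 Proof of Proposition 2

Let $\mathbb P_0$ be the law of the binary HMM with uniform $\pi$ and

$$
A=B=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}.
$$

For $t\ge2$ and $j\in\{1,2\}$, define a model $\mathbb P_j$ by adding a third symbol. State $j$ emits it with probability $1/t$, and the other state with probability $1/t^2$. Otherwise each state emits as before.

Both models are stationary and satisfy the assumptions of Section 2.1, with $\lambda_2(A)=1/3$. As $t\to\infty$, the singular values in (2) converge to those of the binary model, which are positive. Take $\epsilon=10^{-3}$ and $\delta=1/(20t)$. With a universal constant, the right side of (2) is $O(\log t)$, so (2) holds for large $t$.

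For every $w\in\{1,2\}^{t-1}$ and both values of $j$,

$$
\mathbb P_j(w,3)\ge(1-1/t)^{t-1}\,\mathbb P_0(w)\cdot\frac1{3t}\ge\frac{\mathbb P_0(w)}{9t}.
$$

Given the history $(w,3)$, model $j$ assigns probability at least $t/(t+2)$ to $X_t=j$. The two next-symbol laws therefore converge, uniformly in $w$, to $(5/9,4/9,0)$ and $(4/9,5/9,0)$. The Hellinger distance between these limits exceeds $0.07>2\sqrt\epsilon$.

By the triangle inequality, for large $t$ any prediction on $(w,3)$ fails for at least one of the models. Summing over $w$, the two failure probabilities total at least $1/(9t)>2\delta$. One of them exceeds $\delta$. ∎

### B.2 Proof of Proposition 3

Take $\eta=\epsilon/13$. Then (4) holds, so (5) and (6) hold with probability at least $1-\delta$. Fix learned parameters satisfying them, and let $\kappa=(1+\eta)/(1-\eta)\le1+3\eta$.

**• The long-run average is small:** Since $\sum_o\mathbf 1^\top A_o=\mathbf 1^\top$, the bounds (5) give

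$$
\hat p(w_{m+1}\mid w_{1:m})=\frac{g^\top v_{m+1}}{\sum_og^\top G_ov_m}\ge\frac{1-\eta}{(1+\eta)^2}\cdot\frac{\mathbf 1^\top v_{m+1}}{\mathbf 1^\top v_m}.
$$

Let $\beta=\min_i[v_0]_i/\mathbf 1^\top v_0>0$. Then $\mathbf 1^\top v_N/\mathbf 1^\top v_0\ge\beta(1-\eta)^N\,\mathbb P(w_{1:N})$. Multiplying over $0\le m<N$ gives

$$
\prod_{m<N}\hat p(w_{m+1}\mid w_{1:m})\ge\beta\kappa^{-2N}\,\mathbb P(w_{1:N}).
$$

Taking logarithms and averaging over $w_{1:N}$, we obtain

$$
\sum_{m<N}\ell_m\le6\eta N+\log(1/\beta). \tag{7}
$$

**• Late terms are close to one another:** Both $A_o$ and $G_o$ satisfy Lemma 5 with $c=a/2$. Adding a prefix to a word $w$ of length $n\ge t$ changes only the positive vector on which its $n$ matrices act. By Lemma 5 and (6), it changes each of $\log p(o\mid w)$ and $\log\hat p(o\mid w)$ by at most

$$
\frac4{a^2}(1-a/2)^{n-1}\le\frac8{a^2}e^{-at/2}\le\frac{32}{(a^2t)^2}\le\eta .
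$$

Here we used $e^{-x}\le x^{-2}$ and $a^2t\ge8/\eta$.

By stationarity, the last $n+1$ symbols of a longer word have the same law as the first $n+1$. Hence $\ell_m\ge\ell_n-2\eta$ for all $m\ge n$. Divide (7) by $N$ and let $N\to\infty$ to conclude that $\ell_n\le8\eta\le\epsilon$. ∎
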